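# The entanglement-assisted broadcast capacity region of a two-phase bidirectional relaying channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes exchange classical messages through a relay. In the second phase the relay uses a finite-dimensional memoryless quantum broadcast channel, and each node knows the message meant for the other. We determine the capacity region of this phase when the three parties may share any entangled state. The formula is single-letter, with auxiliary quantum systems of unbounded dimension. If the two marginal channels coincide, the sum capacity is twice the largest difference between the output entropy and the squashed entanglement of output and environment. For a family of fermionic channels we evaluate the sum capacity exactly, using a sharp form of weak monotonicity for fermions. On this family, tripartite entanglement outperforms unlimited EPR pairs and GHZ states by a factor approaching 2, which is the largest possible.

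## 1 Introduction

A bidirectional relay saves transmissions because each node remembers what it has sent. One broadcast signal then serves both nodes, and for a given input distribution each is served as if the other were absent. This was proved for classical channels in [1], and by Boche, Cai and Deppe [2] for a relay that chooses from a fixed set of orthogonal signal states.

On a single quantum link, prior entanglement raises the capacity to the quantum mutual information [3]. We ask whether the two gains can be combined. Can one signal of the relay be entanglement-assisted for both nodes at once, and which entanglement does this need?

Monogamy is an obstacle (cf. [4]). The signal can be correlated with two copies of a classical codebook, but it cannot be maximally entangled with two nodes. Indeed, replacing the Holevo quantities of [2] by the mutual informations of the two links gives a wrong answer (Remark 1). We prove the following.

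1. With an arbitrary shared state, the broadcast phase of every channel has a single-letter capacity region, without a dimension bound on the auxiliary systems (Theorem 1). The optimal relay composes two permutations, which is a noncommutative version of adding the two messages.
2. For equal marginal channels, the sum capacities with no entanglement, pairwise entanglement and arbitrary entanglement have the same form. They involve the entanglement of formation, the c-squashed entanglement and the squashed entanglement, respectively. The first two formulas are regularized and the third is not (Theorem 2).
3. For suitable fermionic channels, EPR pairs and GHZ states give arbitrarily little more than serving the nodes in turn, while a totally antisymmetric state nearly doubles the sum rate (Theorem 3 and Corollary 1).

Entanglement-assisted broadcasting without side information was studied in [5] and [6]. There the sender shares a separate state with each receiver, and the known general capacity formula is multi-letter. Entanglement between the receivers alone is useless [7]. For classical broadcast channels, the capacity region with non-signaling assistance among all parties was recently found in [8]. Auxiliary quantum systems in rate regions are discussed in [9]. They also occur, one for each receiver, in a result of Winter on Gray–Wyner coding (see [10, Sec. IV]). To our knowledge, neither the region in item 1 nor the separation in item 3 was known.

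Several of our tools come from earlier work. Encoding by permuting halves of shared states goes back to Shor [11] (see also [12]). The antisymmetric state that we use is the squashing extension of Christandl, Schuch and Winter [13]. Lami [14] recently proved that it is optimal for two particles in even dimension. Our converse for fermionic channels (Lemma 4) contains that result. It bounds the trade-off between two conditional entropies, rather than only their sum, for any number of particles.

## 2 Basic definitions

### 2.1 A two-phase protocol with a shared state

As in [2], node 1 holds the message $m_2$ and wants $m_1$, while node 2 holds $m_1$ and wants $m_2$. The relay learns both messages in the multiple-access phase. In the broadcast phase it makes $n$ uses of a quantum channel $N:A\to B_1B_2$, and node $\nu\in\{1,2\}$ receives $B_\nu$. The marginal channels are $W_\nu:A\to B_\nu$.

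We study the broadcast phase and count rates per use of $N$. Other relay strategies are treated in Remark 2.

### 2.2 Notation and information quantities

All systems are finite-dimensional, and $\log$ is to base 2. We write $S$ for the von Neumann entropy and $I$ for the mutual information. Weak monotonicity is the inequality $S(B|T_1)+S(B|T_2)\ge0$, with equality for pure states on $BT_1T_2$.

For a channel $W:A\to B$, let $C(W)$ be its classical capacity [15], and let $C_E(W)=\max I(T;B)$ be its entanglement-assisted capacity [3]. At the output of $W^{\otimes n}$ we have
$$I(X;B^n)\le nC(W),\qquad I(T;B^n)\le nC_E(W) \tag{1}$$
for every classical reference system $X$ and every quantum reference system $T$.

The squashed entanglement [16] of a state on $BE$ is
$$E_{\rm sq}(B{:}E)=\tfrac12\inf I(B;E|T),$$
where the infimum is over all extensions to a system $T$. Allowing only classical $T$ gives the c-squashed entanglement $E_{\rm csq}$ [17]. The entanglement of formation is $E_F$. For an isometric extension $V:A\to BE$ of $W$ and $\mu\in\{F,{\rm csq},{\rm sq}\}$, put
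$$\chi_\mu(W):=\sup_{\rho_A}\big[S(B)-E_\mu(B{:}E)\big]_{V\rho_AV^\dagger}.$$
By [18], $\chi_F(W)$ is the Holevo capacity.

### 2.3 Code concepts

An $(n,J_1,J_2)$ code consists of:

- a state $\Psi$ on $T_0T_1T_2$, independent of the messages, with $T_0$ at the relay and $T_\nu$ at node $\nu$;
- an encoding channel $T_0\to A^n$ for each pair $(m_1,m_2)$ with $1\le m_\nu\le J_\nu$;
- for each $m_2$, a POVM on $T_1B_1^n$ that estimates $m_1$, and for each $m_1$, a POVM on $T_2B_2^n$ that estimates $m_2$.

A pair $(R_1,R_2)$ of nonnegative numbers is *achievable* if, for all $\varepsilon,\delta>0$ and all large $n$, there is a code with $\frac1n\log J_\nu\ge R_\nu-\delta$ in which each node has average error at most $\varepsilon$. It is achievable *with maximal error* if the error bound holds for every message pair.

We call $\Psi$ *pairwise* if $T_0=T_0'T_0''$ and
$$\Psi=\sum_z p(z)\,\alpha^z_{T_0'T_1}\otimes\beta^z_{T_0''T_2}. \tag{2}$$
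The sets of achievable pairs with trivial, pairwise and arbitrary $\Psi$ are denoted by $\mathcal C_0\subset\mathcal C_{\rm pair}\subset\mathcal C_{\rm ent}$. The maxima of $R_1+R_2$ over them are the sum capacities $\Sigma_0\le\Sigma_{\rm pair}\le\Sigma_{\rm ent}$.

The pairwise class covers more resources than (2) suggests, because the error of node $\nu$ depends on $\Psi$ only through its marginal on $T_0T_\nu$. A GHZ state can therefore be replaced by a shared random bit, and a state shared by the two nodes alone can be replaced by the product of its marginals. Hence *unlimited EPR pairs between any two parties, together with unlimited GHZ states, achieve nothing outside* $\mathcal C_{\rm pair}$. By [19], the same holds for every three-party stabilizer state of qubits.

## 3 The entanglement-assisted capacity region of the bidirectional broadcast channel

**Theorem 1.** *For every channel $N:A\to B_1B_2$, the region $\mathcal C_{\rm ent}$ is the closure of the set of nonnegative pairs satisfying*
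$$R_1\le I(T_1;B_1)_{N(\rho)},\qquad R_2\le I(T_2;B_2)_{N(\rho)} \tag{3}$$
*for some state $\rho$ on $AT_1T_2$, where $T_1$ and $T_2$ have arbitrary finite dimensions. The pairs (3) are achievable with maximal error, using the shared state $\rho^{\otimes n}$ and a relay that only permutes its $n$ systems.*

*Proof.* We begin with the converse. Take a code with average errors at most $\varepsilon$, and let $M=(M_1,M_2)$ be uniform. Since $M_1$ is independent of $M_2T_1$, Fano's inequality and data processing give
$$(1-\varepsilon)\log J_1-1\le I(M_1;B_1^n|M_2T_1).$$
The same holds with the nodes exchanged. By the chain rule,
$$(1-\varepsilon)\log J_\nu-1\le I(MT_\nu;B_\nu^n)\le\sum_{i=1}^n I(MT_\nu B_\nu^{i-1};B_{\nu,i}). \tag{4}$$

Apply $N$ only to the first $i-1$ inputs, and copy the classical register $M$. The three systems $A_i$, $MT_1B_1^{i-1}$ and $MT_2B_2^{i-1}$ then have a joint state $\rho_i$. Here we use that $W_1$ and $W_2$ are marginals of one channel. Let $\rho$ be the uniform mixture of the $\rho_i$, with $i$ recorded in both auxiliary systems. The right side of (4) is at most $n$ times the $\nu$-th mutual information in (3) for this $\rho$. The converse follows.

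For achievability we need two standard tools and a coding lemma for a single link.

**Lemma 1** (Gentle measurement [20]). *If $\Pi$ is a projector and $\omega$ is a state with $\mathrm{tr}(\Pi\omega)\ge1-\lambda$, then $\|\omega-\Pi\omega\Pi\|_1\le\sqrt{8\lambda}$.*

**Lemma 2** (Hayashi–Nagaoka [21]). *If $0\le Q\le\mathrm{id}$ and $Q'\ge0$, then*
$$\mathrm{id}-(Q+Q')^{-1/2}Q(Q+Q')^{-1/2}\le2(\mathrm{id}-Q)+4Q'.$$

For $\pi$ in the symmetric group $\mathfrak S_n$, let $U^B_\pi$ and $U^T_\pi$ be the unitaries that permute the factors of $B^n$ and $T^n$. For a state $\omega$ on $TB$, put $\omega_\pi=U^B_\pi\,\omega^{\otimes n}\,U_\pi^{B\dagger}$. The next lemma is a variant of the permutation codes of [11, 12].

**Lemma 3.** *Let $0\le R<I(T;B)_\omega$ and $\varepsilon>0$. For all large $n$ there are $J=\lceil2^{nR}\rceil$ permutations $\pi_1,\dots,\pi_J$ and a POVM that identifies each state $\omega_{\pi_m}$ with probability at least $1-\varepsilon$.*

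We prove Lemma 3 and then build the broadcast code from it.

*The random encoding.* Fix $\delta>0$ with $R+4\delta\le I(T;B)$, and draw $2J$ independent uniform permutations.

Let $\Pi_T$ project onto those isotypic components of $\mathfrak S_n$ in $T^n$ whose irreducible representations have dimension at least $2^{n(S(T)-\delta)}$. Define $\Pi_B$ in the same way, and put $\Pi=\Pi_T\otimes\Pi_B$. Let $\Theta$ be a typical projector of $\omega^{\otimes n}$, so that $\mathrm{tr}\,\Theta\le2^{n(S(TB)+\delta)}$ and $\mathrm{tr}(\Theta\omega^{\otimes n})\to1$. Put $Q=\Pi\Theta\Pi$. The decoder is the square-root measurement of the operators $U^B_{\pi_m}QU^{B\dagger}_{\pi_m}$.

*Errors of the first kind.* The number of irreducible summands of $T^n$, counted with multiplicity, is at most the dimension of the commutant of $\mathfrak S_n$. This dimension is at most $(n+1)^{(\dim T)^2}$. Hence
$$\mathrm{tr}(\mathrm{id}-\Pi_T)\le(n+1)^{(\dim T)^2}\,2^{n(S(T)-\delta)}.$$
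The eigenvalues of $\omega_T^{\otimes n}$ that exceed $2^{-n(S(T)-\delta/2)}$ have vanishing total weight. It follows that $\mathrm{tr}(\Pi_T\omega_T^{\otimes n})\to1$, and likewise for $B$. Lemma 1 gives $\mathrm{tr}(Q\omega^{\otimes n})\to1$.

*Errors of the second kind.* The average $\bar\omega$ of all $\omega_\pi$ commutes with every $U^B_\tau$ and with every $U^T_\tau\otimes U^B_\tau$. It therefore commutes with the action of $\mathfrak S_n\times\mathfrak S_n$, and with $\Pi$. Each eigenspace of $\bar\omega$ inside the range of $\Pi$ is a representation of this product group, so its dimension is at least $2^{n(S(T)+S(B)-2\delta)}$. The corresponding eigenvalue is at most the reciprocal of that number. Thus
$$\mathrm{tr}(Q\bar\omega)\le2^{-n(I(T;B)-3\delta)}.$$

By Lemma 2, the expected average error is at most
$$2\big(1-\mathrm{tr}(Q\omega^{\otimes n})\big)+8J\,\mathrm{tr}(Q\bar\omega),$$
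which tends to zero. We fix a good realization and keep the better half of its permutations. This proves Lemma 3.

*Definition of the code.* Let $\omega^{(\nu)}$ be the marginal of $N(\rho)$ on $T_\nu B_\nu$. Lemma 3 provides permutations $\pi_{m_1}$ for $\omega^{(1)}$ and $\tau_{m_2}$ for $\omega^{(2)}$. If a mutual information vanishes, we use a single message for that node.

The parties share $\rho^{\otimes n}$. To send $(m_1,m_2)$, the relay applies the product
$$\pi_{m_1}\tau_{m_2}$$
to $A^n$ and transmits. Since $N^{\otimes n}$ commutes with permutations, node $\nu$ obtains $\omega^{(\nu)}_{\pi_{m_1}\tau_{m_2}}$.

Node 2 knows $m_1$. It undoes $\pi_{m_1}$ on its channel output and is left with $\omega^{(2)}_{\tau_{m_2}}$.

Node 1 knows $m_2$. It applies $\tau_{m_2}$ to its share $T_1^n$. A tensor power is invariant under simultaneous permutations, so node 1 is left with $\omega^{(1)}_{\pi_{m_1}}$.

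Each node now applies the POVM of Lemma 3. ∎

**Remark 1.** Suppose that $N$ first measures its input in a fixed basis, with outcome $X$. Then $I(T_\nu;B_\nu)\le I(X;B_\nu)$, with equality when both $T_\nu$ are copies of $X$. So (3) reduces to the Holevo quantities of [2].

Suppose instead that $N$ gives its input qubit to a uniformly random node and an erasure symbol to the other. Each link then has $C_E=1$, attained at the same input state. Nevertheless $\Sigma_{\rm ent}=1$, because $I(T_1;A)+I(T_2;A)\le2S(A)$.

**Remark 2.** The converse holds for every relay strategy. Let the messages start at the nodes, and allow the nodes to send arbitrary quantum systems to the relay before each use of $N$. Let $T_\nu^{(i)}$ be everything that node $\nu$ holds just before the $i$-th use, and let $T_\nu^{(n+1)}$ be its final system. Then $I(M_1;T_1^{(1)}|M_2)=0$, and data processing gives
$$I(M_1;T_1^{(i+1)}|M_2)\le I(M_1;T_1^{(i)}|M_2)+I(MT_1^{(i)};B_{1,i}).$$
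The same holds for node 2. Since $A_i$, $T_1^{(i)}$ and $T_2^{(i)}$ have a joint state, the proof ends as before. Thus decode-and-forward is optimal whenever the first phase can carry the messages.

We now compare the three kinds of assistance. The first formula below is immediate from known results and is included for comparison.

**Theorem 2.** *Let $W_1=W_2=W$. Then*
$$\Sigma_0=2\sup_\ell\frac{\chi_F(W^{\otimes\ell})}{\ell}=2C(W),\qquad 
\Sigma_{\rm pair}=2\sup_\ell\frac{\chi_{\rm csq}(W^{\otimes\ell})}{\ell},\qquad 
\Sigma_{\rm ent}=2\chi_{\rm sq}(W).$$
*Moreover,*
$$C_E(W)\le\Sigma_{\rm pair}\le C_E(W)+C(W). \tag{5}$$

*Proof. No entanglement.* The converse follows from (4) and (1). For achievability, the relay sends the modular sum of the messages with a code for $W$, as in [2].

*Arbitrary entanglement.* In (3) we may take $\rho$ pure, by adding a purifying system to $T_2$. After applying $V$ we have $S(B|T_2)=-S(B|ET_1)$, and therefore
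$$I(T_1;B)+I(T_2;B)=2S(B)-I(B;E|T_1).$$
Every extension of $V\rho_AV^\dagger$ is supported on $(\operatorname{range}V)\otimes T_1$, so every extension arises in this way. Taking the supremum gives $2\chi_{\rm sq}(W)$.

*Pairwise entanglement, converse.* Take a code with the shared state (2). Let $X$ consist of $M$ and $z$, and apply $V^{\otimes n}$ to the encoded state. Given $X$, the systems $T_1$ and $T_2$ are in a product state. Hence $I(T_2;B^n|X)\le I(T_2;B^n|XT_1)$, and
$$
\begin{aligned}
I(MT_1;B^n)+I(MT_2;B^n)&\le I(XT_1;B^n)+I(XT_2;B^n)\\
&\le I(X;B^n)+I(XT_1T_2;B^n)\\
&\le 2S(B^n)-I(B^n;E^n|X).
\end{aligned}
\tag{6}
$$
The last step is weak monotonicity, applied for each value of $X$. The second line is at most $n(C(W)+C_E(W))$ by (1). The third is at most $2\chi_{\rm csq}(W^{\otimes n})$. Together with (4), this gives both upper bounds.

*Pairwise entanglement, achievability.* Take an ensemble $\{p(x),\rho_x\}$ on $A^\ell$, with purifications $\varphi_x$ on $A^\ell T$. All parties share $x$ and a fair coin. The relay shares $\varphi_x$ with the node selected by the coin, and the other node holds a fixed state. Any number of copies of this state can be obtained from a pairwise state by an operation of the relay.

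By Theorem 1, each node achieves $I(X;B^\ell)+\frac12I(T;B^\ell|X)$ per use of $N^{\otimes\ell}$. The two rates add up to $2S(B^\ell)-I(B^\ell;E^\ell|X)$. Optimizing the ensemble gives the formula for $\Sigma_{\rm pair}$. Taking $\ell=1$ and $X$ trivial gives the lower bound in (5). ∎

## 4 The rate regions of a fermionic relaying channel

Let $\Lambda^r$ be the antisymmetric subspace of $(\mathbb C^d)^{\otimes r}$, and let $q=d-r\ge1$. For $r\ge2$, the channel $N_{d,r}$ has input space $\Lambda^r$. It delivers the first particle to node 1 and the second to node 2, and it discards the others. By antisymmetry its two marginals are the same channel $W$. Put
$$h(x)=\frac{d-x}{x+1},\qquad g(x)=\log\frac{d}{h(x)}=\log\frac{d(x+1)}{d-x}.$$
The function $h$ is a decreasing bijection from $(-1,d)$ to $(0,\infty)$.

Let $G_{ij}$ be the operator on $\Lambda^r$ obtained by summing $|i\rangle\langle j|$ over the $r$ particles. Between antisymmetric vectors, $|i\rangle\langle j|$ on a single particle has the same matrix elements as $G_{ij}/r$. On $\mathbb C^d\otimes\Lambda^r$ define
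$$\Gamma=\sum_{j,l}|l\rangle\langle j|\otimes G_{jl}.$$
This is the sum of the swaps of the extra particle with each of the $r$ others. So $(\mathrm{id}-\Gamma)/(r+1)$ is the projector onto $\Lambda^{r+1}$, and
$$\Gamma=\Gamma^\dagger,\qquad(\Gamma-1)(\Gamma+r)=0. \tag{7}$$

Our converse rests on the following inequality. For $r=1$ it is weak monotonicity.

**Lemma 4.** *Let $1\le r<d$. Consider any state on $\Lambda^r\otimes T_1\otimes T_2$, and let $B$ be one of the $r$ particles. Define $\kappa_\nu$ by $S(B|T_\nu)=\log h(\kappa_\nu)$. Then $\kappa_\nu\ge0$ and $\kappa_1+\kappa_2\le q$. The latter inequality is equivalent to*
$$\frac1{1+2^{S(B|T_1)}}+\frac1{1+2^{S(B|T_2)}}\le\frac{d-r+2}{d+1}.$$

*Proof.* We have $\kappa_\nu\ge0$ because $S(B|T_\nu)\le\log d$. For the main inequality we write each entropy as an integral of resolvents, as is done for the squashed entanglement in [22]. We then compare the two resolvents by a rearrangement of indices related to that of [23].

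*The resolvents.* Let $T$ be $T_1$ or $T_2$, let $\omega$ be the state of $BT$, and let $\sigma=\mathrm{id}_B\otimes\omega_T$. Write the spectral decompositions $\omega=\sum_a\lambda_aP_a$ with $\lambda_a>0$, and $\sigma=\sum_b\mu_bQ_b$ with $\sum_bQ_b=\mathrm{id}$. For $s>0$ put
$$K=\sum_{a,b}\frac{\lambda_a}{\lambda_a+s\mu_b}\,Q_bP_a,\qquad F(s)=\mathrm{tr}(\omega K).$$

Let $Y$ take the value $\mu_b/\lambda_a$ with probability $\lambda_a\mathrm{tr}(P_aQ_b)$. Then $Y>0$, because the support of $\omega$ lies in that of $\sigma$. Also $\mathbb E\log Y=S(B|T)$ and $F(s)=\mathbb E(1+sY)^{-1}\in(0,1)$. Therefore, for every $c>0$,
$$\int_0^\infty\Big(F(s)-\frac1{1+sc}\Big)\frac{ds}s=\ln c-\ln h(\kappa). \tag{8}$$

Define $k=k(s)\in(-1,d)$ by $F(s)=1/(1+s\,h(k))$, and put $L=\frac{k+1}{F(s)}K$. The operator $K$ satisfies $K\omega+s\sigma K=\omega$. We take the trace of this equation, and also its trace after multiplying by $K^\dagger$ from the left. Together with the definition of $F$, this gives
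$$
\begin{gathered}
\mathrm{tr}(\omega L)=k+1,\qquad \mathrm{tr}(\sigma L)=d-k,\\
\mathrm{tr}(\omega L^\dagger L)+s\,\mathrm{tr}(\sigma LL^\dagger)=(k+1)^2+s(k+1)(d-k).
\end{gathered}
\tag{9}
$$

*One node.* Let $\psi\in\mathcal H=\Lambda^r\otimes T_1\otimes T_2\otimes T_3$ purify the given state. Write $L=\sum_{i,j}|i\rangle\langle j|\otimes L_{ij}$, with $L_{ij}$ acting on $T$.

We work in the Hilbert space of $d\times d$ arrays of vectors in $\mathcal H$. The operator $\Gamma$ acts on it by $(\Gamma u)_{il}=\sum_jG_{jl}u_{ij}$. Define three arrays by
$$u_{ij}=(L_{ij})^\dagger\psi,\qquad e_{ij}=\delta_{ij}\psi,\qquad w=\frac{e-\Gamma e}{q}.$$
We have $(\Gamma e)_{ij}=G_{ij}\psi$, $\|e\|^2=d$ and $\langle e,\Gamma e\rangle=r$. By (7),
$$\Gamma w=-rw,\qquad\langle e,w\rangle=1,\qquad\|w\|^2=\frac{r+1}q.$$

By (9), $\langle e,u\rangle=d-k$ and $\langle\Gamma e,u\rangle=r(k+1)$. The array $e-kw$ has the same two inner products. Hence
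$$u=e-kw+v,\qquad L\psi=(k+1)\psi+\xi,$$
where $v$ is orthogonal to the $\Gamma$-invariant subspace $\operatorname{span}\{e,\Gamma e\}$, and $\xi\perp\psi$.

We also have
$$\|L\psi\|^2=\mathrm{tr}(\omega L^\dagger L),\qquad\|u\|^2=\mathrm{tr}(\sigma LL^\dagger),\qquad\|e-kw\|^2=d-2k+\frac{r+1}{q}k^2.$$
The last identity in (9) therefore becomes
$$\|v\|^2+\frac{\|\xi\|^2}s=\frac{d+1}q\,k(q-k). \tag{10}$$
In particular $0\le k\le q$.

*Two nodes.* Carry out this construction for $T_1$ with parameter $s_1$ and for $T_2$ with parameter $s_2$, using the same $\psi$ and the same particle $B$. The entries of $L_1$ and $L_2$ act on different systems. Hence
$$\langle L_1\psi,L_2\psi\rangle=\frac1r\sum_{i,j,l}\big\langle\psi,\,G_{jl}(L_{1,ij})^\dagger L_{2,il}\,\psi\big\rangle=\frac1r\langle u_2,\Gamma u_1\rangle.$$
Inserting the two decompositions gives
$$(k_1+1)(k_2+1)+\langle\xi_1,\xi_2\rangle=1+k_1+k_2-\frac{r+1}qk_1k_2+\frac1r\langle v_2,\Gamma v_1\rangle.$$

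Suppose that $s_1s_2\le1$. Using $\|\Gamma\|\le r$, the Cauchy–Schwarz inequality and (10), we obtain
$$\frac{d+1}qk_1k_2\le\|v_1\|\|v_2\|+\frac{\|\xi_1\|\|\xi_2\|}{\sqrt{s_1s_2}}\le\frac{d+1}q\sqrt{k_1(q-k_1)\,k_2(q-k_2)}.$$
So either $k_1k_2=0$ or $k_1k_2\le(q-k_1)(q-k_2)$. In both cases,
$$k_1(s_1)+k_2(s_2)\le q\qquad\text{whenever }s_1s_2\le1. \tag{11}$$

*Integration.* Fix $x,y\ge0$ with $x+y=q$. Then $x+1\le d-y$ and $y+1\le d-x$, so $h(x)h(y)\ge1$. For $z>0$ put
$$s_1=\frac z{h(x)},\qquad s_2=\frac1{z\,h(y)},\qquad t=k_1(s_1)-x.$$
By (11), $k_2(s_2)\le y-t$. Define $\gamma(x)=\frac1{x+1}+\frac1{d-x}$ and
$$D_1=1+\frac t{x+1}+z\Big(1-\frac t{d-x}\Big),\qquad D_2=1+\frac t{d-y}+z\Big(1-\frac t{y+1}\Big).$$
Both $D_1$ and $D_2$ are positive, since $-x\le t\le y$. The expression $F=1/(1+s\,h(k))$ increases with $k$, and substitution into it gives
$$F_1(s_1)-\frac1{1+z}=\gamma(x)\frac{z}{1+z}\frac t{D_1},\qquad F_2(s_2)-\frac z{1+z}\le-\gamma(y)\frac{z}{1+z}\frac t{D_2}.$$

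The inequalities $x+1\le d-y$ and $y+1\le d-x$ show that $t(D_1-D_2)\ge0$. Thus $t/D_1\le t/D_2$, and
$$\frac1{\gamma(x)}\Big(F_1(s_1)-\frac1{1+s_1h(x)}\Big)+\frac1{\gamma(y)}\Big(F_2(s_2)-\frac1{1+s_2h(y)}\Big)\le0.$$
Integrating against $dz/z$ and using (8) yields
$$\frac1{\gamma(x)}\ln\frac{h(x)}{h(\kappa_1)}+\frac1{\gamma(y)}\ln\frac{h(y)}{h(\kappa_2)}\le0.$$
If $\kappa_1+\kappa_2>q$, the choice $(x,y)=\frac{q}{\kappa_1+\kappa_2}(\kappa_1,\kappa_2)$ makes the left side positive. This is a contradiction. ∎

**Theorem 3.** *Consider $N_{d,r}$ with $2\le r<d$, and let $q=d-r$.*

*(a) Every pair in $\mathcal C_{\rm ent}$ satisfies $R_1\le g(x)$ and $R_2\le g(q-x)$ for some real $x\in[0,q]$. For every integer $x\in[0,q]$, the pair $(g(x),g(q-x))$ belongs to $\mathcal C_{\rm ent}$. If $q$ is even, then*
$$\Sigma_{\rm ent}=2\log\frac{d(q+2)}{2d-q}.$$

*(b) If $q(q+1)\le2r$, then $\Sigma_0=2\log\frac dr$ and*
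$$\log(q+1)+\log\frac dr\le\Sigma_{\rm pair}\le\log(q+1)+2\log\frac dr.$$

*Proof. The outer bound.* For any $\rho$ in Theorem 1,
$$I(T_\nu;B_\nu)\le\log d-S(B|T_\nu)=g(\kappa_\nu).$$
Lemma 4 gives the claim with $x=\kappa_1$. The resulting outer set is compact, so it also contains the closure in Theorem 1.

*The achievable pairs.* Let $\Omega$ be the totally antisymmetric state of $d$ particles. Give $r$ particles to the relay, $x$ to node 1 and $q-x$ to node 2. Any $j$ particles of $\Omega$ are maximally mixed on $\Lambda^j$. Hence
$$I(T_1;B_1)=\log d+\log\binom dx-\log\binom d{x+1}=g(x),$$
and similarly $I(T_2;B_2)=g(q-x)$. Theorem 1 shows that this pair is achievable.

With $p=x(q-x)$ we have
$$h(x)h(q-x)=\frac{dr+p}{q+1+p},$$
which decreases in $p$. So $g(x)+g(q-x)$ is largest at $x=q/2$. This proves (a). It also shows that
$$C_E(W)=g(q)=\log(q+1)+\log\frac dr.$$

*The unassisted capacity.* By Theorem 2, part (b) follows once we show $C(W)=\log\frac dr$. We bound the output purity, as in [24] for the Werner–Holevo channel, which is the case $q=1$. Let $Z=\sum_{i,j}G_{ij}\otimes G_{ji}$ on $\Lambda^r\otimes\Lambda^r$. Every input $\rho$ of $W^{\otimes n}$ satisfies
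$$\mathrm{tr}\big[W^{\otimes n}(\rho)^2\big]=r^{-2n}\,\mathrm{tr}\big[(\rho\otimes\rho)Z^{\otimes n}\big]\le\big(\|Z\|/r^2\big)^n.$$

The particle–hole unitary $\Lambda^r\to\Lambda^q$, that is, the Hodge star, carries $G_{ij}$ to $\delta_{ij}-G'_{ji}$. Here primes denote the corresponding operators for $q$ particles. It therefore carries $Z$ to $d-2q+Z'$.

The operator $Z'$ is the restriction of a sum of $q$ copies of $\Gamma'$, one for each particle of the first factor. By (7), $-q^2\le Z'\le q$. Hence
$$r-q(q+1)\le Z\le r.$$
If $q(q+1)\le2r$, this gives $\|Z\|\le r$. Every output of $W^{\otimes n}$ then has entropy at least $n\log r$, so $C(W)\le\log\frac dr$. The uniform ensemble of Slater determinants in a fixed basis attains this value. ∎

Combining the three theorems gives the exact size of the largest advantage.

**Corollary 1.** *Every channel satisfies $\mathcal C_{\rm ent}\subset2\,\mathcal C_{\rm pair}$. The supremum of $\Sigma_{\rm ent}/\Sigma_{\rm pair}$ over channels with $\Sigma_{\rm pair}>0$ equals 2.*

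*Proof.* By Theorem 1, $R_\nu\le C_E(W_\nu)$ on $\mathcal C_{\rm ent}$. Serving the nodes in turn achieves half of both values with pairwise entanglement.

For the lower bound take $q$ even and $r=q(q+1)/2$. Theorem 3 gives
$$\frac{\Sigma_{\rm ent}}{\Sigma_{\rm pair}}\ge\frac{2\log(1+q/2)}{\log(q+1)+2\log\big(1+\frac2{q+1}\big)},$$
which tends to 2 as $q\to\infty$. ∎

**Remark 3.** The separation is already strict for $d=9$ and $r=7$, where the input has dimension 36:
$$\Sigma_{\rm ent}=\log\frac{81}{16}>\log\frac{243}{49}\ge\Sigma_{\rm pair}.$$
For fixed $q$ and $d\to\infty$, the region $\mathcal C_0$ shrinks to the origin, and $\mathcal C_{\rm pair}$ tends to the time-sharing triangle $R_1+R_2\le\log(q+1)$. The $q+1$ boundary points of $\mathcal C_{\rm ent}$ in Theorem 3 tend to the curve $2^{R_1}+2^{R_2}=q+2$. We do not determine the boundary between consecutive points.

**Remark 4.** Lemma 4 implies $S(B|T_1)+S(B|T_2)\ge2\log h(q/2)$. For $r=2$ this is the bound $E_{\rm sq}\ge\log(1+2/d)$ for the antisymmetric state, first proved in [14] through PPT distillation. The method of [14] can also be applied to the unweighted sum for other $r$. Our proof that the asymmetric points of Theorem 3 are optimal uses the full trade-off.

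**Remark 5.** Theorem 1 does not by itself give an algorithm for computing $\mathcal C_{\rm ent}$, since the dimensions of $T_1$ and $T_2$ are unbounded. For the squashed entanglement, which appears in Theorem 2, an exact dimension bound is known not to exist [25].
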